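# Testing for dependence on an unobserved tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** A response is usually tested for dependence on a tree as if the tree were known, although it has been estimated from other data. We determine, up to constants, the weakest dependence that can be detected when the tree is seen only through $\ell$ binary or Gaussian characters that evolved along it. When branches may exceed the Kesten–Stigum length, the characters leave an explicit number $N$ of lineages unresolved. If each segment of the signal contains at least $m$ of the $n$ samples, detection requires squared signal strength of order $\sqrt N+\log(n/m)$. One polynomial-time test attains this rate uniformly over all tree shapes. Estimating a tree and then scanning it requires strength $N$, up to logarithms, however the tree is estimated. The same strength is needed to tell which samples are affected.

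**Keywords:** tree structures | hypothesis testing | minimax rates | phylogenetic uncertainty

---

Behr, Ansari, Munk, and Holmes (1) ask whether a response is associated with the latent groups represented by a tree. Their method, `treeSeg`, adapts multiscale change-point inference (2) to find *active nodes*, below which the response distribution changes. They note that the input tree is generally an imperfect estimate of the structure of interest, and they state their guarantees conditionally on it (ref. 1, Supporting Information, Section 1F). Conditioning protects against false positives. It leaves open how much power is lost against a change on the true tree, and whether a better tree or a different test would restore it.

Earlier work treats the two halves of this question separately. Other methods for finding shifts (3, 4) take the tree as given, and so does the optimality theory for scans and change points (5, 6). Applied tests average over plausible trees (7, 8), without a theory of their power.

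Reconstruction theory concerns the tree alone. For binary characters, $O(\log n)$ of them recover it when all branches are shorter than the Kesten–Stigum length, whereas longer branches can require polynomially many (9–12). Fewer characters yield a forest (13, 14). These results do not give the testing rate. Their polynomial exponents do not match, and the impossibility of recovering a tree does not imply the impossibility of testing on it. We know of no earlier minimax rate for the combined problem.

Our proofs use several existing ideas. We estimate ancestral states recursively (9–11) with linear estimators (15–17), and linearize a graph by depth-first search (18). The test combines multiscale (19) and quadratic (20) statistics. The lower bounds use a second moment over random permutations, as in graph matching (21), which we control by size-bias coupling (22).

## Results

**Model.** Let $T$ be an unknown unrooted binary tree with leaves $1,\dots,n$. Each edge $e$ has an unknown correlation $\theta_e\in[\theta,\bar\theta]$, where $0<\theta\le\bar\theta<1$ are given. A *character* is a Markov process $(\sigma_v)$ on $T$ with correlation $\theta_e$ across $e$. Its states are either uniform signs (the Cavender–Farris–Neyman model) or jointly Gaussian with standard marginals. We observe the leaf states $X$ of $\ell$ independent characters.

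Independently of $X$, we observe independent responses $Y_i$, which are either $\mathrm{Bernoulli}(p_i)$ or $\mathcal N(p_i,1)$. We identify an active node with the edge above it, so the position of the root plays no role. Deleting the active edges divides the leaves into *segments*, and $p$ is constant on each segment. The *energy* of the signal is
$$\mathcal E(p)=\sum_{i=1}^n(p_i-\bar p)^2,\qquad \bar p=\frac1n\sum_{i=1}^np_i .$$
Let $\mathcal S_{k,m}$ be the class of pairs $(T,p)$ with at most $k$ active nodes and at least $m$ leaves in each segment.

Fix $k\ge1$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. A test has level $\alpha$ if it rejects with probability at most $\alpha$ for every tree and every constant $p$. For a class $\mathcal S$, let $\mathcal E^*(\mathcal S)$ be the infimum of all $E$ for which some level-$\alpha$ test has power at least $1-\beta$ throughout $\{(T,p)\in\mathcal S:\mathcal E(p)\ge E\}$.

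We consider the regime $2\theta^2<1$, in which branches beyond the Kesten–Stigum length are allowed. Define
$$\kappa=\log_2\frac1{2\theta^2},\qquad N=\min\big\{x\ge1:\ (n/x)^{2\kappa}\log(ex)\le\ell\big\},\qquad B=\frac nN. \tag{1}$$
Informally, the characters resolve clades of up to $B$ leaves and leave $N$ lineages unresolved. If $\ell\le n^{2\kappa-\epsilon}$ for a fixed $\epsilon>0$, then $N\asymp n(\log n/\ell)^{1/(2\kappa)}$.

Positive constants $c,C$ depend only on $\theta,\bar\theta,k,\alpha,\beta$ and, where it appears, a fixed $\eta\in(0,1/2)$. All four theorems assume
$$n\ge C,\qquad \ell\ge C\log n,\qquad \log n\le m\le n/4 .$$

**The optimal rate.** Our main result covers both character models and both response models.

*Theorem 1.* The minimax detection energy satisfies
$$c\big(\sqrt N+\log(n/m)\big)\le \mathcal E^*(\mathcal S_{k,m})\le C\big(\sqrt N+\log(n/m)\big).$$
The upper bound is attained by a polynomial-time test that uses neither $k$ nor $m$. This test keeps its level for any distribution of $X$, provided that $X$ is independent of $Y$.

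The logarithmic term is needed even when the tree is known. The term $\sqrt N$ is the cost of not knowing it.

**Dependence on clade size.** That cost falls on large clades. Let $\mathcal S[m]$ contain the pairs with one active node whose smaller segment has between $m$ and $4m$ leaves. Put
$$r(m)=\begin{cases}\log(en/m),& m\le B,\\ \min\{(m/B)\log(eN),\ \sqrt N\},& m>B.\end{cases}$$

*Theorem 2.* If $m\le B$, then $\mathcal E^*(\mathcal S[m])\asymp\log(en/m)$. For all $m$,
$$\frac{c\,r(m)}{(\log eN)^{1+1/(2\kappa)}}\le\mathcal E^*(\mathcal S[m])\le C\,r(m).$$
The test of Theorem 1 attains all these upper bounds.

Clades smaller than $B$ are thus detected at the known-tree rate. Up to logarithms, the required energy then grows linearly in $m$ until $m=\sqrt{nB}$, after which it stays at $\sqrt N$.

**Scanning an estimated tree.** One might hope to reach the optimal rate by supplying `treeSeg` with a sufficiently good tree. The next theorem rules this out.

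An *$M$-scan* chooses unit vectors $w_1,\dots,w_M\in\mathbb R^n$ and thresholds $z_1,\dots,z_M$ from $X$ by an arbitrary, possibly randomized, rule. It rejects if $w_j^\top Y>z_j$ for some $j$. Gaussian `treeSeg` reports dependence when the confidence intervals for its interval means have no common point, that is, when two of them are disjoint. On any tree built from $X$, in any leaf order chosen without $Y$, it is therefore an $n^4$-scan.

Call a signal *balanced* if it has one active node and both segments have at least $n/4$ leaves. Write $N_-=N/(\log eN)^{1/(2\kappa)}$.

*Theorem 3.* Let the responses be Gaussian and $M\ge2$. For every $M$-scan of level $\alpha$, there are a tree and a balanced signal with
$$\mathcal E(p)\ge \frac{c\,N_-}{(\log M)^2}$$
against which the scan has power at most $\alpha+\eta$.

The proof bounds the average power under a prior that depends on the scan only through $M$. By Markov's inequality, a majority vote among level-$\alpha/2$ scans has average power at most $\alpha+2\eta$ under the same prior. This covers the aggregation over branch swaps proposed in ref. 1, as well as voting over bootstrap trees.

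**Locating the change.** A *classification rule* uses $(X,Y)$ to decide, for each leaf, whether it lies in the segment with the larger mean.

*Theorem 4.* A polynomial-time rule misclassifies at most $\eta n$ leaves in expectation, for every tree and every balanced signal with $\mathcal E(p)\ge CN$. Conversely, every rule misclassifies at least $(1/2-\eta)n$ leaves in expectation for some tree and some balanced signal with $\mathcal E(p)\ge cN_-$.

For example, take $\theta=1/2$ and $\ell=n$. A balanced signal is detectable at constant energy if the tree is known, and at energy of order $(n\log n)^{1/4}$ if it is not. Scanning an estimated tree and locating the change both require energy $n^{1/2}$, up to logarithms.

## Discussion

When $N$ grows like a power of $n$, there is a polynomially wide range of signals whose dependence on the tree is detectable, although the affected clade cannot be located. The signal is spread over many lineages whose relationships are unknown. A scan must guess which of them belong together, whereas a quadratic statistic adds up their evidence without guessing. This suggests accompanying a tree scan with a quadratic test across the unresolved lineages.

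The rates are worst-case over trees with bounded branch lengths and assume independent characters. Theorem 1 is sharp up to constants, while Theorems 2–4 leave the stated logarithmic gaps. We do not treat the boundary case $2\theta^2=1$.

## Methods

Give edge $e$ the length $-\log\theta_e\in[f,g]$, where $f=-\log\bar\theta$ and $g=-\log\theta$, and let $d$ be the path metric. For functions of one character write $\langle Z,Z'\rangle=E\,ZZ'$. In both models $\langle\sigma_u,\sigma_v\rangle=e^{-d(u,v)}$, odd moments vanish, and
$$0\le E\,\sigma_{x_1}\cdots\sigma_{x_{2r}}\le\sum_{\text{pairings}}\ \prod_{\{i,j\}}e^{-d(x_i,x_j)}. \tag{2}$$
For Gaussian characters, the upper bound is an equality. For binary characters it is Newman's inequality (23). On a tree it is immediate, because the moment equals the term of a pairing with edge-disjoint paths.

The function $\varphi(x)=(n/x)^{2\kappa}\log(ex)$ in Eq. 1 satisfies
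$$\varphi(tx)\le t^{-2\kappa}(1+\log t)\,\varphi(x),\qquad t,x\ge1. \tag{3}$$

**A. Ordering the leaves.** The upper bounds use $X$ only through the following ordering.

*Proposition 1.* There are a constant $C_0=C_0(\theta,\bar\theta,\eta)$ and a polynomial-time algorithm that orders the leaves using $X$, with the following guarantee. For every tree, with probability at least $1-\eta$, simultaneously for all $k\ge1$ and all choices of at most $k$ active edges, each segment $R$ is a union of at most
$$C_0\,(k+|R|/B) \tag{4}$$
intervals of the ordering.

We first introduce the objects that the algorithm stores. For a directed edge $(v,w)$, the *branch* $L(v,w)$ is the set of leaves on the side of $w$. A *probe at $v$ towards $w$* is a nonzero combination $Z=\sum_{i\in L(v,w)}a_i\sigma_i$ with $a_i\ge0$. Its calibrated version and its *noise* are
$$Z^\circ=Z/\langle Z,\sigma_v\rangle,\qquad W(Z)=\langle Z^\circ,Z^\circ\rangle\ge1 .$$
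The probe *points away from* a vertex $u\neq v$ if $u$ is not on the side of $w$.

A *landmark* is an internal vertex for which we store the coefficients of three probes, one in each direction. Every leaf $i$ also counts as a landmark. It stores three copies of $\sigma_i$, which have noise 1 and point away from every other vertex.

Two probes at the same vertex have calibrated covariance at least 1, with equality for distinct stored probes. Hence the three probes of a landmark $v$ satisfy
$$\langle Z_1,\sigma_v\rangle^2=\frac{\langle Z_1,Z_2\rangle\langle Z_1,Z_3\rangle}{\langle Z_2,Z_3\rangle}. \tag{5}$$
For probes $Z$ at $u$ and $Z'$ at $u'\ne u$,
$$\langle Z^\circ,Z'^\circ\rangle\ \begin{cases}=e^{-d(u,u')}&\text{if each points away from the other vertex},\\ \ge e^{-d(u,u')+2f}&\text{otherwise.}\end{cases} \tag{6}$$
Indeed, for leaves $i,j$ in their supports, $d(i,j)\le d(i,u)+d(u,u')+d(u',j)$. Equality holds in the first case, and the slack is at least $2f$ in the second.

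Set
$$a_0=\frac1{1-2\theta^2},\qquad a_1=a_0+\theta^{-2},\qquad \Phi(s)=a_1s^\kappa-a_0,\qquad \gamma=1-\theta^{2/\kappa}\in(1/2,1).$$

*Lemma 1.* Let $w$ have neighbors $v,w_1,w_2$. Put $s_i=|L(w,w_i)|$, with $s_1\le s_2$, and $s=s_1+s_2$. Let $Z_i$ be a probe at $w$ towards $w_i$ with noise at most $\Lambda\Phi(s_i)$, where $\Lambda\ge1$. Then some nonnegative combination of $Z_1,Z_2$ is a probe at $v$ with noise at most $\Lambda\Phi(s)$. If $s_2>\gamma s$, then $Z_1$ alone suffices.

*Proof.* Take $Z=\lambda_1Z_1^\circ+\lambda_2Z_2^\circ$ with $\lambda_i\propto s_i^{-\kappa}$ and $\lambda_1+\lambda_2=1$. Then $\langle Z,\sigma_v\rangle\ge\theta$. Convexity gives $s_1^{-\kappa}+s_2^{-\kappa}\ge2^{1+\kappa}s^{-\kappa}=\theta^{-2}s^{-\kappa}$. Therefore
$$\langle Z,Z\rangle\le\Lambda\Big(\frac{a_1}{s_1^{-\kappa}+s_2^{-\kappa}}-\frac{a_0}2+\frac12\Big)\le\Lambda\theta^2\Phi(s).$$
If $s_2>\gamma s$, then $s_1^\kappa\le\theta^2s^\kappa$, so $\Phi(s_1)\le\theta^2\Phi(s)$. □

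Call an internal vertex *$s$-deep* if all three of its branches have more than $s$ leaves.

*Lemma 2.* Delete at most $k\ge0$ edges. A resulting component with leaf set $R$ contains at most $k+|R|/s$ of the $s$-deep vertices of $T$.

*Proof.* Suppose it contains $x\ge1$ of them. Every branching vertex of the subtree they span is again deep. Thus $3x-2(x-1)=x+2$ of their branches contain none of the other $x-1$ vertices. These branches are disjoint, and at most $k$ of them contain a deleted edge. Each remaining branch contributes more than $s$ leaves to $R$. □

*Proof of Proposition 1.* We choose a small constant $\epsilon$, then a large constant $L$, and then a small constant $c_*$. If $c_*B<1$, any ordering works with $C_0=1/c_*$. Otherwise put $s_t=\gamma^{-t}$, and let $t_*$ be the largest integer with $s_{t_*}\le c_*B$. For $0\le t\le t_*$ define
$$\epsilon_t=\epsilon\,(s_t/s_{t_*})^{\kappa/2},\qquad \ell_t=\big\lceil L\epsilon_t^{-2}s_t^{2\kappa}\log(en/s_t)\big\rceil .$$
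Round $t$ uses $\ell_t$ fresh characters. Geometric summation and Eq. 3 give $\sum_t\ell_t\le CL\epsilon^{-2}\varphi(n/s_{t_*})\le\ell$ when $c_*$ is small.

*Step 1: local geometry.* Round $t$ starts with a set $\mathcal L_t$ of landmarks, where $\mathcal L_0$ consists of the leaves. It estimates the covariances of all stored probes by empirical means of products. Call the round *accurate* if, on the calibrated scale, every error is at most $\epsilon_t$.

In an accurate round, Eq. 5 gives each calibration constant up to a factor $1+O(\epsilon_t)$. The calibrated covariances of landmarks within any fixed distance, say $50g$, are bounded below. They are therefore also known up to such a factor. By Eq. 6, $e^{-d(u,u')}$ is the minimum of nine calibrated covariances. Distances in this range are thus known to within $O(\epsilon_t)$, and larger distances have estimates at least $50g-O(\epsilon_t)$.

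Let $v$ be the median of three nearby landmarks $x,y,z$. Then
$$d(v,x)=\tfrac12\{d(x,y)+d(x,z)-d(y,z)\}.$$
The median is *proper*, meaning distinct from $x,y,z$, exactly when all three such distances are positive. In that case, for every vertex $u$,
$$d(v,u)=\max_{x'\in\{x,y,z\}}\{d(u,x')-d(v,x')\}.$$
This gives the distances from $v$ to nearby landmarks and then to nearby medians, so duplicate medians can be recognized.

A landmark $u\neq v$ lies in the direction of $x$ exactly when $d(u,v)+d(v,x)-d(u,x)>0$. A probe at such a $u$ points away from $v$ exactly when it points away from $y$, which Eq. 6 decides. Each of these decisions distinguishes zero from a number at least $f$. All are correct if $\epsilon$ is small.

*Step 2: new landmarks.* For $t<t_*$, consider every proper median $v$ of three landmarks whose estimated pairwise distances are at most $8g+f$. In each direction at $v$, collect the probes that point away from $v$ and are stored at landmarks in that direction within estimated distance $4g+f$.

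Choose the nonnegative combination of these probes with the smallest estimated noise at $v$. This is a convex quadratic program of bounded dimension. All its inputs are nonnegative and have relative error $O(\epsilon_t)$. The noise of the chosen probe is therefore within a factor $1+C\epsilon_t$ of both the optimum and its own estimate.

Keep $v$ if all three directions yield a probe with estimated noise at most $3\theta^{-2}\Phi(s_{t+1})$. These vertices and the leaves form $\mathcal L_{t+1}$. If the decisions are inconsistent or produce more than $2n$ landmarks, which requires an inaccurate round, return any ordering. The running time is polynomial.

*Step 3: induction.* Say that $(v,w)$ is *$(r,\Lambda)$-served* if there is a probe at $v$ towards $w$ with two properties:

- Its noise is at most $\Lambda\Phi(|L(v,w)|)$.
- It is a nonnegative combination of probes that point away from $v$ and are stored on the side of $w$, at most $r$ edges from $v$.

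An edge into a leaf is always $(1,1)$-served, since $\Phi(1)=\theta^{-2}$.

Put $C_1=4\theta^{-4}a_1$ and $\Lambda_t=\prod_{u<t}(1+C\epsilon_u)$, which is at most 2 for small $\epsilon$. We claim that, if all earlier rounds were accurate, $\mathcal L_t$ has the following properties.

- a) Every directed edge whose branch has at most $s_t$ leaves is $(2,\Lambda_t)$-served.
- b) Every stored probe has noise at most $C_1s_t^\kappa$. For each $i<t$, at most $10n/s_i$ landmarks store a probe with noise above $C_1s_i^\kappa$.

Both hold at $t=0$. Assume that they hold at $t$ and that round $t$ is accurate. By a) and the two cases of Lemma 1, every edge whose branch has at most $s_{t+1}$ leaves is $(3,\Lambda_t)$-served by $\mathcal L_t$.

Let $(v,w)$ be such an edge, with $w$ internal and with other neighbors $w_1,w_2$. Suppose $w_1$ is internal. Its two edges leading away from $w$ are $(3,\Lambda_t)$-served. So is $(w,w_2)$, which supplies a probe at $w_1$ towards $w$. That probe has noise at most $2\theta^{-2}\Phi(s_{t+1})$ and uses landmarks within four edges of $w_1$.

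Hence Step 2 considers and keeps $w_1$. Its two probes pointing away from $w$ have noise at most $\Lambda_{t+1}\Phi$ of the respective branch sizes. By Lemma 1, $(w,w_1)$ is $(1,\Lambda_{t+1})$-served by $\mathcal L_{t+1}$. This also holds when $w_1$ is a leaf, and likewise for $w_2$. Another application of Lemma 1 proves a).

The first part of b) follows from the acceptance rule. For the second, fix $i\le t$ and a new internal landmark $v$ with no $s_i$-deep vertex within two edges. By Lemma 2, this excludes at most $10n/s_i$ vertices.

Let $w$ be an internal neighbor of $v$. Either a branch at $w$ leading away from $v$ has at most $s_i$ leaves, or both such branches are larger. In the latter case the next vertex $w_1$ has a large branch towards $w$. As $w_1$ is not deep, one of its other branches has at most $s_i$ leaves. In both cases, a) supplies a probe at $v$ towards $w$ from landmarks within four edges, with noise at most $\theta^{-4}\Lambda_t\Phi(s_i)$. This is immediate if $w$ is a leaf. The probe chosen in Step 2 thus has noise at most $C_1s_i^\kappa$, proving b).

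*Step 4: probability of accuracy.* Given the earlier rounds, the probes are fixed. By Eq. 2, the even moments of $Z^\circ$ are at most those of $\mathcal N(0,W(Z))$. Bernstein's inequality bounds the failure probability for a pair $Z,Z'$ by
$$2\exp\{-c\,\ell_t\epsilon_t^2/(W(Z)W(Z'))\}.$$

Assign to each probe the smallest index $i\ge0$ with $W(Z)\le C_1s_i^\kappa$. By b), at most $C(n/s_i)^2$ pairs have smaller index $i$. For these pairs, the exponent has magnitude at least
$$cL(s_t/s_i)^\kappa\log(en/s_t)\ge c'L\log(en/s_i).$$
The probability that some round is inaccurate is therefore at most $C\sum_{t\le t_*}\sum_{i\le t}(en/s_i)^{2-c'L}$. This is at most $\eta$ for large $L$.

*Step 5: the ordering.* In round $t_*$, form a graph $\mathcal G$ by joining landmarks at estimated distance at most $5g+f$. Traverse a spanning tree of each component depth-first, list the leaves of $T$ in order of first visit, and concatenate the lists.

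By a), every vertex that is not $s_{t_*}$-deep lies within two edges of a landmark. Two leaves whose path avoids the deep vertices therefore lie in the same component of $\mathcal G$. By Lemma 2, a segment $R$ meets at most $1+2(k+|R|/s_{t_*})$ components.

Edges of $\mathcal G$ correspond to paths with boundedly many edges in $T$, so at most $Ck$ of them cross an active edge. Each is traversed at most twice. Within a component, every interval of $R$ after the first requires such a crossing. Since $s_{t_*}\ge\gamma c_*B$, Eq. 4 follows. □

**B. The test and the upper bounds.** Relabel the leaves by Proposition 1 with $\eta=\beta/2$. A *window* of length $b$ is one of the $\lfloor n/b\rfloor$ intervals $\{(j-1)b+1,\dots,jb\}$. The test rejects if either of two components does.

The *scan* rejects if some window $I$ of dyadic length $b$ satisfies
$$\sqrt b\,|\bar Y_I-\bar Y|>\sqrt{2\log\{8n^2/(\alpha b^2)\}}.$$

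The *quadratic component* uses the $n_0\le CN$ windows of length $b_0=2\lfloor B/(16C_0)\rfloor$. Our standing assumptions make $B$ larger than any prescribed constant. Let $U_j$ and $V_j$ be the sums of $Y$ over the odd and the even positions of window $j$, divided by $\sqrt{b_0/2}$. This component rejects if
$$S=\sum_{j=1}^{n_0}(U_j-\bar U)(V_j-\bar V)>\sqrt{2n_0/\alpha}.$$

Condition on $X$. Write $u=EU$ and $v=EV$, and let $P$ be the centering projection. The coordinates of $U$ and $V$ are independent with variances at most 1, so
$$ES=u^\top Pv,\qquad \operatorname{Var}S\le n_0+\|Pu\|^2+\|Pv\|^2. \tag{7}$$
Under a constant signal, Chebyshev's inequality gives the quadratic component level $\alpha/2$. The errors $Y_i-p_i$ are 1-sub-Gaussian, so the scan has level at most $\sum_b\alpha b/(4n)\le\alpha/2$. Neither statement depends on the distribution of $X$.

For power, assume Eq. 4. Let $R_*$ be a largest segment. Choose a segment $R$ that maximizes $|R|(p_R-p_{R_*})^2$, and call the maximum $\Delta$. Then $\Delta\ge\mathcal E(p)/k$.

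One of $p_R,p_{R_*}$ differs from $\bar p$ by at least $|p_R-p_{R_*}|/2$. By Eq. 4, the corresponding segment contains a dyadic window of length at least $c\min(|R|,B)$. The scan therefore has power at least $1-\beta/2$ if
$$\Delta\ge C\max(1,|R|/B)\log\frac{en}{\min(|R|,B)}. \tag{8}$$

Now suppose $|R|\ge kB$. Each interval has at most $2b_0$ leaves outside the windows that it contains. By Eq. 4, both $R$ and $R_*$ contain at least $|R|/(2b_0)$ whole windows. With $w=(u+v)/2$, this gives $\|Pw\|^2\ge\Delta/8$. Counting the ends of intervals also gives
$$\|u-v\|^2\le\sum_i(p_{2i-1}-p_{2i})^2\le4C_0k\Big(\frac km+\frac1B\Big)\Delta\le\frac\Delta4 .$$
Since $u^\top Pv=\|Pw\|^2-\|P(u-v)\|^2/4$, Eq. 7 yields
$$ES\ge\tfrac12\|Pw\|^2,\qquad \operatorname{Var}S\le n_0+3\|Pw\|^2 .$$
The quadratic component thus has power at least $1-\beta/2$ if $\Delta\ge C\sqrt N$.

When $B<|R|<kB$, the right side of Eq. 8 is already at most $C\sqrt N$. In all cases, $\mathcal E(p)\ge Cr(|R|)$ suffices. This proves the upper bounds in Theorems 1 and 2. □

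**C. Hiding the upper part of a tree.** Let $h=\lfloor\log_2n\rfloor$. Join the roots of two perfect binary trees of depth $h-1$ by an edge, and split $n-2^h$ of the tips into two leaves each. Give all edges correlation $\theta$. For $0\le j<h$, a *level-$j$ subtree* has its root $j$ edges above the original tips. There are $2^{h-j}$ such subtrees, each with between $2^j$ and $2^{j+1}$ leaves. Our priors rearrange them.

For a rooted tree, let $\mu$ be the conditional mean of the root state given the leaf states of one character. Then, as in ref. 15,
$$E\mu^2\le\sum_{\text{leaves }i}e^{-2d(\mathrm{root},i)}. \tag{9}$$
To verify this, note that passing along an edge multiplies $\mu$ by $\theta$. Combining two branches gives $E\mu^2=E\,\psi(\mu_1^2,\mu_2^2)$ for binary characters and $E\mu^2=\psi(E\mu_1^2,E\mu_2^2)$ for Gaussian ones. Here $\psi(x,y)=(x+y-2xy)/(1-xy)\le x+y$. In particular, a level-$j$ subtree has $E\mu^2\le2^{-\kappa j}$.

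For distinct roots $x,y$ at a given level, put $A_{xy}=e^{-d(x,y)}$, and put $A_{xx}=0$. The row sums of $A$ are at most the constant
$$D=1+\theta^{-1}\sum_{i\ge1}2^{i-1}\theta^{2i}.$$

Fix a level $J$. Call its $K=2^{h-J}$ subtrees *groups* and the places where they attach *positions*. The next lemma shows that randomly placed groups look independent, even when we know which groups form the active clade.

*Lemma 3.* Color the groups and the positions with two colors, in matching numbers. Let $\mathbf P$ be the law of $X$ when the groups are placed uniformly at random, subject to the colors. Let $\mathbf Q$ be the law under which the groups are independent. If $\ell\,2^{-2\kappa J}\le c_0$ and $c_0$ is small enough, then $\chi^2(\mathbf P\|\mathbf Q)\le Cc_0$, where $C$ depends only on $\theta$.

*Proof.* Put $\rho=2^{-\kappa J}$. Let $L_\pi$ be the one-character likelihood ratio of placement $\pi$ against independent groups. For independent placements $\pi,\pi'$, the permutation $\tau=\pi'\pi^{-1}$ is uniform among color-preserving permutations. Write $A^\tau_{xy}=A_{\tau x,\tau y}$. We first show that
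$$E_{\mathbf Q}L_\pi L_{\pi'}\le\exp\Big\{\sum_{r\ge1}\rho^{2r}\operatorname{tr}\big((AA^\tau)^r\big)\Big\}. \tag{10}$$

For binary characters, $L_\pi=E_\sigma\prod_a(1+\sigma_{\pi a}\mu_a)$, and under $\mathbf Q$ the $\mu_a$ are independent and centered. With $\sigma_I=\prod_{x\in I}\sigma_x$, the left side of Eq. 10 is at most
$$\sum_I\rho^{|I|}\,E\sigma_I\,E\sigma_{\tau I}.$$
Apply Eq. 2 to both moments. Two pairings of $I$ form a collection of disjoint alternating cycles. The sum over such collections is at most the exponential of the sum over single cycles, and every cycle appears in the corresponding trace.

For Gaussian characters, the standardized $\mu_a$ are sufficient. Their covariance matrix is $\mathrm{Id}+\Xi_\pi$, where $0\le(\Xi_\pi)_{ab}\le\rho A_{\pi a,\pi b}$. Gaussian integration gives $E_{\mathbf Q}L_\pi L_{\pi'}=\det(\mathrm{Id}-\Xi_\pi\Xi_{\pi'})^{-1/2}$. Expanding the logarithm proves Eq. 10 in this case too.

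It follows that
$$1+\chi^2(\mathbf P\|\mathbf Q)\le Ee^{F(\tau)},\qquad F(\tau)=\ell\sum_{r\ge1}\rho^{2r}\operatorname{tr}\big((AA^\tau)^r\big).$$
We next show that the mean of each trace is bounded independently of $K$:
$$E\operatorname{tr}\big((AA^\tau)^r\big)\le32r^3D^{2r}. \tag{11}$$

Take two copies of the positions, matched by $\tau$. Consider the walk that takes a step with the substochastic kernel $A/D$, crosses the matching, and repeats. The trace is $D^{2r}$ times the sum of the probabilities of returning after $2r$ steps. At the cost of a factor $2r$, we may start each closed walk in the smallest color class that it visits. Let that class have size $K'$, and kill the walk if it enters a smaller class.

Reveal the partner of the starting point, and then reveal the matching as the walk needs it. To return, the walk must at some step land on a position whose partner is already revealed. This cannot happen at the first step, because $A_{xx}=0$. The first such step therefore follows a fresh crossing.

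If $K'\ge4r$, that crossing is uniform over at least $K'/2$ positions. The column sums of $A/D$ are at most 1, so the next step hits one of the at most $2r$ previously revealed positions with probability at most $4r/K'$. The return probability is thus at most $8r^2/K'$, a bound that is trivial when $K'<4r$. Summing over starting points and colors proves Eq. 11.

Finally, we pass from the mean to the exponential moment. For every $\tau$, the closed walks through a given position contribute at most $\ell\sum_r2r(D\rho)^{2r}\le1/4$ to $F$, if $c_0$ is small. Expand
$$F(\tau)=\sum_{x,y}\omega(x,y)\mathbf 1\{\tau x=y\},$$
where $x,y$ range over $2r$-tuples of positions, $r\ge1$, and the weights $\omega$ are nonnegative and deterministic.

Fix a feasible constraint $\tau x=y$. Enforcing it one coordinate at a time by transpositions turns $\tau$ into a permutation $\tau^*$ with the conditional law given that constraint. At most $4r$ values change, so $F(\tau^*)\le F(\tau)+r$. For $0\le t\le1$, Eq. 11 now gives
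$$\frac{d}{dt}Ee^{tF}=\sum_{x,y}\omega(x,y)\Pr(\tau x=y)\,Ee^{tF(\tau^*)}\le Ee^{tF}\,\ell\sum_{r\ge1}32r^3e^r(D\rho)^{2r}\le Cc_0\,Ee^{tF}.$$
Integrating over $t$ proves the lemma. □

**D. Lower bounds in Theorems 1 and 2.** The null signal is $p^0\equiv1/2$. The response likelihood ratios $L_p$ against $p^0$ satisfy
$$E_{p^0}L_pL_{p'}\le\exp\{\nu\,(p-p^0)^\top(p'-p^0)\}, \tag{12}$$
with $\nu=1$ for Gaussian responses and $\nu=4$ for Bernoulli responses. It suffices to construct null and alternative mixtures at total variation distance less than $1-\alpha-\beta$.

*A known tree.* Choose $i$ with $2^{i-1}<m\le2^i$. Raise the mean by $\delta$ on a uniformly chosen level-$i$ subtree, where
$$\nu\delta^22^{i+1}=\log(1+c\,2^{h-i}).$$
Since $m\ge\log n$, we have $\delta\le1/2$. By Eq. 12, the $\chi^2$-divergence is at most $c$. The signal belongs to both $\mathcal S[m]$ and $\mathcal S_{k,m}$, and its energy is at least $c'\log(en/m)$.

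This proves all the claimed lower bounds when $N$ is bounded. From now on, let $N$ exceed a large constant.

*Reduction to independent groups.* Let $J$ be the least level with $\ell\,2^{-2\kappa J}\le c_0$. Then
$$K=2^{h-J}\asymp n\ell^{-1/(2\kappa)}=N_- .$$
Each prior below first forms the groups, then independently colors them, and then places them as in Lemma 3. One color class of positions forms the active clade. The signal depends only on the groups and their colors, and the null uses the same prior on trees.

Apply Lemma 3 conditionally on the groups and colors. At a total variation cost of $C\sqrt{c_0}$ under each hypothesis, we may replace $X$ by characters generated independently in the different groups. In this *reduced experiment*, the colors are independent of the groups and of $X$.

*Proof of the lower bound in Theorem 2.* Let $m>B$. If $i<J$, then $m/B\le N/K\le C(\log eN)^{1/(2\kappa)}$, and the known-tree bound suffices.

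Otherwise keep the groups fixed and choose a uniform subset of $s=2^{i-J}$ of them as the active clade. On group $a$ put
$$p=1/2+\delta\xi_a,\qquad \xi_a=\mathbf 1\{a\text{ active}\}-s/K .$$
Let $t=\nu\delta^22^{J+1}\le1$. For an independent copy $\xi'$, the exponent in Eq. 12 is $\sum_a\xi_ax_a$, where $x_a=t_a\xi'_a$ and $0\le t_a\le t$. In particular, $|x_a-\bar x|\le1$ and $\|x\|^2\le t^2s$.

Sampling with replacement increases the expectation of any convex function of a sample sum (ref. 24, Theorem 4). Therefore
$$E_\xi e^{\sum_a\xi_ax_a}\le\Big(\frac1K\sum_ae^{x_a-\bar x}\Big)^s\le\Big(1+\frac{\|x\|^2}K\Big)^s\le e^{t^2s^2/K}.$$
The divergence is small for $t=c\min(1,\sqrt K/s)$. The energy is then at least $c'\min(s,\sqrt K)$. Since $s\ge(K/N)(m/B)$, the claim follows. □

This argument gives $\sqrt K$ for large clades. To obtain the sharp order $\sqrt N$, we must also hide the composition of the groups.

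*Proof of the lower bound in Theorem 1.* Let $j\ge0$ be the least level with $\ell\,2^{-2\kappa j}\le c_0\log K$. Call the level-$j$ subtrees *blocks*. Each group contains $q=2^{J-j}\le2(\log K)^{1/(2\kappa)}$ blocks, and there are $N_0=Kq$ blocks in total.

We have $N_0\ge cN$. This is clear when $j=0$. Otherwise, minimality of $j$ and $\log(eN_0)\le C\log K$ give $\varphi(N_0)\le C\ell$, and Eq. 3 applies.

Divide the blocks into $q$ fixed *pools* of $K$ blocks. Independently in each pool, arrange the blocks uniformly at random in the slots of $K/q$ groups. Denote the full arrangement by $\Pi$. In the reduced experiment, draw $\Pi'$ from the posterior of $\Pi$ given $X$, conditionally independently of $\Pi$.

Let $H$ count the ordered pairs of blocks, including equal pairs, that share a group in both arrangements. We claim that
$$EH\le2N_0. \tag{13}$$

Consider exchanging two blocks in different groups. For one character, let $\mu_1,\mu_2$ be their conditional root means. Let $\lambda_1,\lambda_2$ be the conditional means of the states at their slots, given the remaining leaves of the respective groups. By Eq. 9, all four have second moment at most $D2^{-\kappa j}$.

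For binary characters, take densities with respect to the law under which these four pieces are independent. Before and after the exchange, the densities are
$$(1+\mu_1\lambda_1)(1+\mu_2\lambda_2)\quad\text{and}\quad(1+\mu_2\lambda_1)(1+\mu_1\lambda_2).$$
Both are at least $(1-\theta)^2$, because $|\lambda_1|,|\lambda_2|\le\theta$. Their difference is $(\mu_1-\mu_2)(\lambda_1-\lambda_2)$. The $\chi^2$-divergence is thus at most $C2^{-2\kappa j}$.

For Gaussian characters, the four standardized conditional means are sufficient. Their covariance matrices before and after the exchange are both $\mathrm{Id}+O(2^{-\kappa j})$. Since $2^{-2\kappa j}\le c_0$ is small, the same divergence bound holds. For all $\ell$ characters, in either model,
$$1+\chi^2\le\exp(C\ell\,2^{-2\kappa j})\le K^{1/2}, \tag{14}$$
provided that $c_0$ is small.

Let $P_{xy}$ be the probability that the blocks in slots $x,y$ of $\Pi$ share a group in $\Pi'$. Then $\sum_yP_{xy}\le q$. Some slot $y'$ in the pool of $x$, but outside its group, therefore has $P_{xy'}\le q/(K-q)$.

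Let $y\ne x$ be a slot in the group of $x$. Exchanging the blocks in $y$ and $y'$ preserves the prior. Apply the Cauchy–Schwarz inequality with Eq. 14 for each fixed $\Pi$, and then average. This gives
$$P_{xy}\le K^{1/4}P_{xy'}^{1/2}\le K^{1/4}\sqrt{q/(K-q)}\le1/q$$
for large $K$. Summing over pairs of slots within groups proves Eq. 13.

Now assign signs $\zeta_a\in\{-1,1\}$ to the groups, uniformly subject to $\sum_a\zeta_a=0$. The signs determine the two halves of the tree. Put $p=1/2+\delta\zeta_a$ on group $a$. This is a balanced signal, so it lies in $\mathcal S_{k,m}$, and its energy is at least $n\delta^2/2$.

The signs can be generated by pairing the groups at random and giving each pair opposite signs, independently across pairs. Hence
$$Ee^{\zeta^\top x}\le e^{\|x\|^2},\qquad x\in\mathbb R^K. \tag{15}$$

Let $O_{ab}$ be the number of leaves common to group $a$ of $\Pi$ and group $b$ of $\Pi'$. Then $\|O\|_{\mathrm{op}}\le2^{j+1}q$ and $\|O\|_F^2\le4^{j+1}H$. Choose $\delta$ so that $t=\nu\delta^2$ satisfies
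$$t^2=\frac{c_1}{4^{j+1}N_0},$$
with $c_1\le1/8$ small. Then $\delta\le1/2$ and $4t^2\|O\|_{\mathrm{op}}^2\le1/2$.

In the reduced experiment, $X$ has the same law under both hypotheses. Conditioning on $X$ and using Eq. 12 gives $1+\chi^2\le E\exp(t\,\zeta^\top O\zeta')$, where $\zeta'$ is an independent copy of $\zeta$. Fix $O$, and let $G$ be a standard Gaussian vector. Two applications of Eq. 15 give
$$Ee^{t\zeta^\top O\zeta'}\le Ee^{t^2\|O\zeta'\|^2}=Ee^{\sqrt2\,t\,G^\top O\zeta'}\le Ee^{2t^2\|O^\top G\|^2}=\det(\mathrm{Id}-4t^2OO^\top)^{-1/2}\le e^{4c_1H/N_0}.$$

The pools are independent, and the posterior factorizes over them. Thus $H$ is a sum of $q$ independent terms, each at most $Kq=N_0$. Using $e^x\le1+2x$ on $[0,1]$ and Eq. 13,
$$1+\chi^2\le\exp(8c_1EH/N_0)\le e^{16c_1}.$$
Small $c_0$ and $c_1$ make the original mixtures as close as required. Since $n\ge2^jN_0$, the energy is at least $c\sqrt{N_0}\ge c'\sqrt N$. Together with the known-tree bound, this completes the proof. □

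**E. Scans and localization.** Both remaining lower bounds use fixed groups and the balanced signs $\zeta$ of Section D. Choose $c_0$ so that passing to the reduced experiment costs at most $\eta/4$ in total variation under each hypothesis. If $N$ is bounded, the same arguments apply directly to a fixed tree, with its two halves as the groups and $J=h-1$.

*Proof of Theorem 3.* In the reduced experiment, the vectors $w_j$ and thresholds $z_j$ are independent of $\zeta$. For a unit vector $w$, we have $w^\top(p-p^0)=\zeta^\top x$ with $\|x\|^2\le\delta^22^{J+1}$. By Eq. 15 and a union bound, with probability at least $1-\eta/4$,
$$\max_jw_j^\top(p-p^0)\le u:=2\delta\sqrt{2^{J+1}\log(4M/\eta)} .$$

Nazarov's inequality (25) states that a centered Gaussian vector $G\in\mathbb R^M$ with unit variances satisfies, for all $z\in\mathbb R^M$ and $u>0$,
$$\Pr(G_j\le z_j\ \forall j)-\Pr(G_j\le z_j-u\ \forall j)\le u\big(\sqrt{2\log M}+2\big).$$
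Apply it conditionally on the scan, with $G_j=w_j^\top(Y-p)$ and thresholds $z_j-w_j^\top p^0$. The right side is at most $\eta/4$ if $\delta^22^J(\log M)^2=c$ is small.

The signal then raises the rejection probability by at most $\eta/2$ in the reduced experiment. The average power in the original experiment is at most $\alpha+\eta$. Every signal in the prior has energy at least $n\delta^2/2\ge c'N_-/(\log M)^2$. □

*Proof of Theorem 4.* For the lower bound, take $\delta^22^J=c$, so that the energy is at least $c'N_-$. In the reduced experiment, reveal the random pairing that generates $\zeta$. The orientation of each pair is then an independent uniform sign, which affects at most $2^{J+2}$ responses. Its two conditional laws are at total variation distance at most $C\delta2^{J/2}\le\eta$. Each leaf is therefore misclassified with probability at least $(1-\eta)/2$. Returning to the original experiment costs at most $\eta/4$.

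For the upper bound, apply Proposition 1 with failure probability $\eta/3$. Use windows of length $b=\max(1,\lfloor cB\rfloor)$, and classify each window $I$ by the sign of $\bar Y_I-\bar Y$. Classify any leftover leaves arbitrarily. By Eq. 4, for small $c$, all but $\eta n/3$ leaves lie in windows contained in a single segment.

Let $\delta'$ be the difference between the two segment means. Each mean differs from $\bar p$ by at least $\delta'/4$, and $\mathcal E(p)\le n\delta'^2/4$. A window contained in one segment is thus misclassified with probability at most
$$\exp(-b\delta'^2/32)\le\exp(-c'\mathcal E(p)/N).$$
This is at most $\eta/3$ when $\mathcal E(p)\ge CN$. □
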